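\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\of}{\overline{f}}

\begin{document}

\title{A short proof of the convergence of simultaneous distributed-boundary parabolic optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The heat equation in a bounded Lipschitz domain is controlled, without constraints and with a quadratic cost, through its source and through the flux on one part of the boundary. On the other part it satisfies a Robin condition with coefficient $\alpha$. Tarzia, Bollo and Gariboldi showed that, as $\alpha\to\infty$, the optimal controls, states and adjoint states converge strongly to those of the problem with a Dirichlet condition on that part. We give a short, self-contained proof of their theorem under the same hypotheses. The Robin solution operators are uniformly bounded, and their error is of order $\alpha^{-1/2}$ on an explicit dense set of data. The error in the controls is bounded by the error in the adjoint state at one fixed control. The argument involves no weak limits, no subsequences and no regularity beyond the variational formulation.
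\end{abstract}

\textbf{2020 Mathematics Subject Classification:} Primary: 49J20; Secondary: 35K05, 49K20.

\textbf{Keywords:} Parabolic variational equalities, Optimal control, Mixed boundary conditions, Robin penalization, Strong convergence.

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be a bounded, connected Lipschitz domain. Its boundary is split into disjoint measurable parts $\Gamma_1$ and $\Gamma_2$, both of positive surface measure. Fix $T>0$ and $v_b\in H^1(\Omega)$, and let $b$ be the trace of $v_b$ on $\Gamma_1$. Given a source $g$ and a flux $q$, the systems $S$ and $S_\alpha$ are
\begin{align}
u_t-\Delta u&=g, & u|_{\Gamma_1}&=b, & -\partial_n u|_{\Gamma_2}&=q, & u(0)&=v_b, \label{S}\\
u_t-\Delta u&=g, & -\partial_n u|_{\Gamma_1}&=\alpha(u-b), & -\partial_n u|_{\Gamma_2}&=q, & u(0)&=v_b. \label{Sa}
\end{align}
Only large values of the heat transfer coefficient $\alpha$ matter here, so we take $\alpha\ge1$.

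We write $L^2(X)$ for $L^2(0,T;X)$ and put
\begin{gather*}
H=L^2(\Omega),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad V_0=\{v\in V: v|_{\Gamma_1}=0\},\\
\cH=L^2(H),\quad \cQ=L^2(Q),\quad \cV=L^2(V),\quad \cB=L^2(L^2(\Gamma_1)),\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha\int_{\Gamma_1}uv\,d\gamma .
\end{gather*}
The space $V_0$ carries the norm of $V$. By the Friedrichs inequality there is $\lambda>0$ with $a_1(v,v)\ge\lambda\|v\|_V^2$ on $V$.

To treat both systems at once, we give $S$ the index $\alpha=\infty$. We set $a_\infty=a$, $X_\infty=V_0$, and $X_\alpha=V$ for $\alpha<\infty$. For a control $f=(g,q)\in\cH\times\cQ$ and $\alpha\in[1,\infty]$, the state $u=u_\alpha(f)$ is defined by the variational form of (\ref{S}) or (\ref{Sa}):
\begin{equation}\label{state}
\left\{\begin{array}{l}
u-v_b\in L^2(X_\alpha),\quad \dot u\in L^2(X_\alpha'),\quad u(0)=v_b,\\[2pt]
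\langle\dot u,v\rangle+a_\alpha(u,v)=(g,v)_H-(q,v)_Q+\alpha\int_{\Gamma_1}bv\,d\gamma\quad\forall v\in X_\alpha .
\end{array}\right.
\end{equation}
The last term is omitted when $\alpha=\infty$, and such equalities are meant for almost every $t$. Given $z_d\in\cH$ and $M_1,M_2>0$, the optimal control problem $P_\alpha$ is to minimize
\begin{equation}\label{cost}
J_\alpha(f)=\frac12\|u_\alpha(f)-z_d\|_\cH^2+\frac{M_1}2\|g\|_\cH^2+\frac{M_2}2\|q\|_\cQ^2
\end{equation}
over $\cH\times\cQ$. The adjoint state $p=p_\alpha(f)$ is defined by
\begin{equation}\label{adjoint}
\left\{\begin{array}{l}
p\in L^2(X_\alpha),\quad \dot p\in L^2(X_\alpha'),\quad p(T)=0,\\[2pt]
-\langle\dot p,v\rangle+a_\alpha(p,v)=(u_\alpha(f)-z_d,v)_H\quad\forall v\in X_\alpha .
\end{array}\right.
\end{equation}

In \cite{MT}, Menaldi and Tarzia studied the limit $\alpha\to\infty$ when $g$ is the only control. Simultaneous controls for the stationary problem were treated in \cite{GT}, and flux controls for parabolic variational inequalities in \cite{BT}. The result we reprove is the main theorem of Tarzia, Bollo and Gariboldi \cite[Theorem 4.2]{TBG}: the optimal control, state and adjoint state of $P_\alpha$ converge strongly to those of $P_\infty$. Their proof, whose scheme is used again in \cite{BGT}, extracts weak limits and identifies them, first for fixed controls and then for the optimal ones. Strong convergence is then recovered from the convergence of the minimal costs and from further energy estimates. The bounds in \cite[Proposition 1]{TBG} also involve the norm of $\dot u_\infty(f)$ in $L^2(V')$, whereas (\ref{state}) only provides $\dot u_\infty(f)\in L^2(V_0')$. Related Robin limits have been studied by transposition \cite{BFR} and by Mosco convergence \cite{Fu}.

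The proof below needs neither weak limits nor this additional regularity. It rests on one observation. A function that is regular in time, and vanishes on $\Gamma_1$ and at $t=0$, solves all the systems with one and the same right-hand side, while a source carried by $\Gamma_1$ has an effect of order $\alpha^{-1/2}$. Sums of these two kinds of data are dense in $L^2(V')$. Hence one energy estimate gives the strong convergence of the solution operators, and this covers states, adjoint states and time derivatives together.

The individual tools are classical. Deducing convergence from stability and from consistency on a dense set is the principle of Lax and Richtmyer \cite{LR}. Measuring a penalty error by the boundary flux is familiar from Babu\v{s}ka \cite{Ba}. The time primitive used to prove density is the test function of Ladyzhenskaya's uniqueness proofs \cite{La}. Bounding the control error by an adjoint error at the limit control is standard in numerical analysis, see Hinze \cite{Hi}; Lee \cite[Lemma 7.1]{Le} recently used this argument in another singular limit. What we contribute is the choice of the dense set and the resulting proof.

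Section 2 contains the energy estimate. Section 3 gives the optimality condition and a bound for the distance to the optimal control. In Section 4 we prove the density statement and the convergence theorems.

\section{Systems $S$ and $S_\alpha$ and their Solution Operators}

Besides the trace theorem and the Friedrichs inequality, we use only the basic theory of linear parabolic equations, see \cite[Ch.~III]{Li} or \cite[Ch.~XVIII]{DL}. Let $X$ be $V$ or $V_0$. Functions $y,p\in L^2(X)$ with $\dot y,\dot p\in L^2(X')$ belong to $C([0,T];H)$ and satisfy
\begin{equation}\label{parts}
(y(t),p(t))_H-(y(0),p(0))_H=\int_0^t\big(\langle\dot y,p\rangle+\langle\dot p,y\rangle\big)\,ds .
\end{equation}
Moreover, $a_\alpha$ is continuous and coercive on $X_\alpha$. So, by Lions' theorem, for each $\alpha\in[1,\infty]$ and $F\in\cV'=L^2(V')$ there is exactly one $y$ such that
\begin{equation}\label{G}
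\left\{\begin{array}{l}
y\in L^2(X_\alpha),\quad \dot y\in L^2(X_\alpha'),\quad y(0)=0,\\[2pt]
\langle\dot y,v\rangle+a_\alpha(y,v)=\langle F,v\rangle\quad\forall v\in X_\alpha .
\end{array}\right.
\end{equation}
We denote it by $G_\alpha F$, and write $\langle F,v\rangle_T=\int_0^T\langle F(t),v(t)\rangle\,dt$.

All these solutions lie in the space $Y$ of functions $y\in\cV\cap C([0,T];H)$ with $\dot y\in L^2(V_0')$, normed by
\[
\|y\|_Y=\|y\|_\cV+\max_{0\le t\le T}\|y(t)\|_H+\|\dot y\|_{L^2(V_0')} .
\]
Here $\langle\dot y,v\rangle=\frac{d}{dt}(y,v)_H$ for $v\in V_0$; thus a derivative in $L^2(V')$ is restricted to $V_0$. The embeddings $Y\subset\cV\subset\cH\subset\cV'$ are continuous. For $\varphi\in\cB$ we define $N\varphi\in\cV'$ by $\langle N\varphi,v\rangle_T=(\varphi,v|_{\Gamma_1})_\cB$. Since $N\varphi$ vanishes on $L^2(V_0)$, we have $G_\infty N\varphi=0$.

\begin{lemma}\label{energy}
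There is a constant $K$, depending only on $\lambda$, such that
\begin{enumerate}
\item[i)] $\|G_\alpha F\|_Y\le K\|F\|_{\cV'}$ for $F\in\cV'$ and $1\le\alpha\le\infty$;
\item[ii)] $\|G_\alpha N\varphi\|_Y\le K\alpha^{-1/2}\|\varphi\|_\cB$ for $\varphi\in\cB$ and $1\le\alpha<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\in L^2(X_\alpha)$ put $|v|_\alpha^2=\int_0^Ta_\alpha(v,v)\,dt$. Then $|v|_\alpha^2\ge\lambda\|v\|_\cV^2$, and $|v|_\alpha^2\ge\alpha\|v|_{\Gamma_1}\|_\cB^2$ if $\alpha<\infty$. Hence
\[
|\langle F,v\rangle_T|\le\kappa\,|v|_\alpha\qquad\forall v\in L^2(X_\alpha),
\]
with $\kappa=\lambda^{-1/2}\|F\|_{\cV'}$ in case (i), and with $F=N\varphi$ and $\kappa=\alpha^{-1/2}\|\varphi\|_\cB$ in case (ii). Testing (\ref{G}) with $y=G_\alpha F$ on $(0,t)$ gives
\[
\frac12\|y(t)\|_H^2+\int_0^ta_\alpha(y,y)\,ds=\langle F,\mathbf{1}_{(0,t)}\,y\rangle_T\le\kappa\,|y|_\alpha .
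\]
The choice $t=T$ yields $|y|_\alpha\le\kappa$. Therefore $\|y\|_\cV\le\lambda^{-1/2}\kappa$, and $\|y(t)\|_H\le\sqrt2\,\kappa$ for all $t$. For $v\in L^2(V_0)$ we have $|v|_\alpha\le\|v\|_\cV$, so (\ref{G}) gives
\[
|\langle\dot y,v\rangle_T|\le(\kappa+|y|_\alpha)\,|v|_\alpha\le2\kappa\|v\|_\cV .
\]
Altogether $\|y\|_Y\le(\lambda^{-1/2}+\sqrt2+2)\,\kappa$.
\end{proof}

\section{The Corresponding Distributed-Boundary Optimal Control Problems}

Let $\cU$ be $\cH\times\cQ$ with the equivalent Hilbert norm $\|(g,q)\|_\cU^2=M_1\|g\|_\cH^2+M_2\|q\|_\cQ^2$. Define $B:\cU\to\cV'$ and $F_b\in\cV'$ by
\[
\langle B(g,q),v\rangle_T=(g,v)_\cH-(q,v)_\cQ,\qquad \langle F_b,v\rangle_T=-\int_0^Ta(v_b,v)\,dt .
\]
By the trace theorem $B$ is bounded. Its adjoint $B^*:\cV\to\cU$ is given by $B^*v=(v/M_1,\,-v|_{\Gamma_2}/M_2)$. Let $(Ry)(t)=y(T-t)$; this is an isometry of $Y$ and of $\cH$.

Substitute $u=v_b+y$ in (\ref{state}). As $v_b=b$ on $\Gamma_1$, the terms containing $b$ cancel and we obtain (\ref{G}) with $F=Bf+F_b$. Reversing time in (\ref{adjoint}) also leads to (\ref{G}). So both problems are uniquely solvable, and for every $\alpha\in[1,\infty]$
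\begin{equation}\label{rep}
u_\alpha(f)=v_b+G_\alpha(Bf+F_b),\qquad p_\alpha(f)=R\,G_\alpha R\,\big(u_\alpha(f)-z_d\big).
\end{equation}

\begin{lemma}\label{control}
For each $\alpha\in[1,\infty]$, problem $P_\alpha$ has a unique solution $\of_\alpha=(\overline g_\alpha,\overline q_\alpha)$. Moreover,
\begin{enumerate}
\item[i)] $\of_\alpha+B^*p_\alpha(\of_\alpha)=0$;
\item[ii)] $\|f-\of_\alpha\|_\cU\le\|f+B^*p_\alpha(f)\|_\cU$ for every $f\in\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $C=G_\alpha B:\cU\to\cH$ is bounded, and $u_\alpha(f)=u_\alpha(0)+Cf$. So $J_\alpha$ is a convex quadratic functional on $\cU$, with gradient
\[
J_\alpha'(f)=f+C^*\big(u_\alpha(f)-z_d\big).
\]
This map is affine, with linear part $I+C^*C\ge I$. By the Lax--Milgram lemma it has exactly one zero $\of_\alpha$, which is the unique minimizer of $J_\alpha$. Also,
\[
\|f-\of_\alpha\|_\cU^2\le\big((I+C^*C)(f-\of_\alpha),\,f-\of_\alpha\big)_\cU=\big(J_\alpha'(f),\,f-\of_\alpha\big)_\cU ,
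\]
whence $\|f-\of_\alpha\|_\cU\le\|J'_\alpha(f)\|_\cU$.

It remains to check that $J'_\alpha(f)=f+B^*p$, where $p=p_\alpha(f)$. Let $k\in\cU$ and $y=Ck$. Since $y(0)=p(T)=0$, equalities (\ref{adjoint}), (\ref{parts}) and (\ref{G}) give in turn
\begin{align*}
(u_\alpha(f)-z_d,Ck)_\cH&=\int_0^T\big(-\langle\dot p,y\rangle+a_\alpha(p,y)\big)\,dt\\
&=\int_0^T\big(\langle\dot y,p\rangle+a_\alpha(y,p)\big)\,dt=\langle Bk,p\rangle_T .
\end{align*}
Thus $C^*(u_\alpha(f)-z_d)=B^*p$.
\end{proof}

\section{Convergence of the Optimal Control Problems when $\alpha\to\infty$}

Let $W=\{w\in H^1(0,T;V_0): w(0)=0\}$. For $w\in W$ define $\Lambda w\in\cV'$ by
\[
\langle\Lambda w,v\rangle_T=\int_0^T\big((\dot w,v)_H+a(w,v)\big)\,dt,\qquad v\in\cV .
\]
Because $w$ vanishes on $\Gamma_1$, we have $a_\alpha(w,v)=a(w,v)$ for all $v\in V$. Hence
\begin{equation}\label{exact}
G_\alpha\Lambda w=w\qquad\text{for every }\alpha\in[1,\infty].
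\end{equation}

\begin{proposition}\label{dense}
The subspace $D=\{\Lambda w+N\varphi: w\in W,\ \varphi\in\cB\}$ is dense in $\cV'$.
\end{proposition}

\begin{proof}
Since $\cV$ is a Hilbert space, it suffices to show that any $z\in\cV$ annihilated by $D$ is zero. With $\varphi=z|_{\Gamma_1}$ we get $0=\langle N\varphi,z\rangle_T=\|z|_{\Gamma_1}\|_\cB^2$, so $z\in L^2(V_0)$. Then $w(t)=\int_0^tz(s)\,ds$ belongs to $W$, and $\dot w=z$. Therefore
\[
0=\langle\Lambda w,z\rangle_T=\|z\|_\cH^2+\int_0^Ta(w,\dot w)\,dt=\|z\|_\cH^2+\frac12\,a\big(w(T),w(T)\big),
\]
and $z=0$.
\end{proof}

\begin{theorem}\label{fixed}
As $\alpha\to\infty$:
\begin{enumerate}
\item[i)] if $F_\alpha\to F$ in $\cV'$, then $G_\alpha F_\alpha\to G_\infty F$ in $Y$;
\item[ii)] if $f_\alpha\to f$ in $\cU$, then $u_\alpha(f_\alpha)\to u_\infty(f)$ and $p_\alpha(f_\alpha)\to p_\infty(f)$ in $Y$.
\end{enumerate}
\end{theorem}

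\begin{proof}
(i) Let $E=\Lambda w+N\varphi\in D$. By (\ref{exact}), $G_\alpha E-G_\infty E=G_\alpha N\varphi$. So Lemma \ref{energy} gives
\[
\|G_\alpha F_\alpha-G_\infty F\|_Y\le K\big(\|F_\alpha-E\|_{\cV'}+\alpha^{-1/2}\|\varphi\|_\cB+\|E-F\|_{\cV'}\big).
\]
The right-hand side tends to $2K\|E-F\|_{\cV'}$, which can be made arbitrarily small by Proposition \ref{dense}.

(ii) We use (\ref{rep}). Part (i) with $F_\alpha=Bf_\alpha+F_b$ gives the convergence of the states in $Y$, hence in $\cH$. Part (i) with $F_\alpha=R(u_\alpha(f_\alpha)-z_d)$ then gives the convergence of the adjoint states.
\end{proof}

We can now prove the theorem of Tarzia, Bollo and Gariboldi. The convergence in $C([0,T];H)$ is a by-product of the proof.

\begin{theorem}\label{main}
Let $\Omega$, $\Gamma_1$, $\Gamma_2$, $T$, $v_b$, $z_d$, $M_1$ and $M_2$ be as in Section 1. For $\alpha\in[1,\infty]$, let $\of_\alpha=(\overline g_\alpha,\overline q_\alpha)$ be the solution of $P_\alpha$, and put $\overline u_\alpha=u_\alpha(\of_\alpha)$ and $\overline p_\alpha=p_\alpha(\of_\alpha)$. As $\alpha\to\infty$, the following convergences hold in norm:
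\begin{enumerate}
\item[a)] $\overline u_\alpha\to\overline u_\infty$ in $L^2(V)\cap C([0,T];H)$, and $\dot{\overline u}_\alpha\to\dot{\overline u}_\infty$ in $L^2(V_0')$;
\item[b)] $\overline p_\alpha\to\overline p_\infty$ in $L^2(V)\cap C([0,T];H)$, and $\dot{\overline p}_\alpha\to\dot{\overline p}_\infty$ in $L^2(V_0')$;
\item[c)] $(\overline g_\alpha,\overline q_\alpha)\to(\overline g_\infty,\overline q_\infty)$ in $\cH\times\cQ$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $f=\of_\infty$ in Lemma \ref{control} (ii), and use $\of_\infty=-B^*p_\infty(\of_\infty)$ from Lemma \ref{control} (i). This gives
\[
\|\of_\alpha-\of_\infty\|_\cU\le\big\|B^*\big(p_\alpha(\of_\infty)-p_\infty(\of_\infty)\big)\big\|_\cU .
\]
The right-hand side tends to zero by Theorem \ref{fixed} (ii), applied to the constant family $f_\alpha=\of_\infty$. This proves (c). Theorem \ref{fixed} (ii) therefore also applies to $f_\alpha=\of_\alpha$, and it gives (a) and (b).
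\end{proof}

\end{document}
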